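# Equivalence and Global Optimality for Continuous Piecewise Linear Functions in Compact Representation

Claude

*Autonomous unpublished manuscript*

**Abstract** A generalized hinging hyperplanes (GHH) model is a signed sum of maxima of affine functions. Its basis functions may cut the domain into exponentially many cells even when, through cancellation, the represented function is simple. This paper determines how hard such cancellation is to detect, for rational data and with the dimension as part of the input. Equality of two GHH models with $N$ affine functions in total is decided in time $N^{O(\log N)}$, up to a polynomial factor. The problem is complete for the complement of $\beta_2\mathrm P$, the class of problems with certificates of log-squared length. The same holds for deciding whether a model is locally a sum of ordinary hinges, whereas computing the least possible number of arguments of the maxima is NP-hard. The equivalence test yields a global algorithm for programs with GHH objective and constraints on a full-dimensional polytope. Its running time is quasi-polynomial in the input size and in the least number of convex subregions on which all the functions are affine. These subregions need not be known.

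**Keywords** Piecewise linear · Hinging hyperplanes · Equivalence testing · Global optimization · Limited nondeterminism

## 1 Introduction

In continuous piecewise linear (CPWL) programming, a CPWL function is minimized subject to CPWL inequalities. If the functions are listed subregion by subregion, one linear program (LP) per subregion solves the problem. Models fitted to data usually come instead as closed formulas, from which the subregions cannot be read off.

Both kinds of description have a long history. Breakpoints and vertices underlie the simplex method of [2] and the mixed-integer models surveyed in [3]. Closed formulas, called compact representations, began in circuit theory [4]. They include hinging hyperplanes (HH) [5] and generalized hinging hyperplanes (GHH) [6]. The latter represent every CPWL function and are also known as maxout networks with one hidden layer.

Huang, Xu and Wang [1] studied CPWL programming in GHH form, and their discussion leaves two difficulties. First, they regard conversion between vertex and compact representations as intractable, and advise choosing the method to suit the formulation. Their own local optimality test examines all combinations of active affine functions, however simple the objective may be. Second, they observe that the cheaper condition of Conn and Mongeau [7] concerns functions that are locally HH, but give no way to recognize this from a GHH. In both cases one needs to separate properties of the function from properties of its formula.

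We show that for the GHH this can be done in quasi-polynomial time. Throughout, the data are rational and the dimension is part of the input. The input has length $L$ and contains $N\ge2$ affine functions in its maxima. The class $\beta_2\mathrm P$ [8, 9] consists of the decision problems whose yes-instances have certificates of $O(\log^2L)$ bits that can be checked in polynomial time, and $\mathrm{co}\beta_2\mathrm P$ consists of their complements. The results are as follows.

- **Equivalence.** Equality of two GHH models can be decided in time $N^{2\log_2N}L^{O(1)}$ and is $\mathrm{co}\beta_2\mathrm P$-complete. The same is true of equality of two Minkowski sums of polytopes given as convex hulls.
- **Decomposability.** For each fixed $r\ge 0$, it is $\mathrm{co}\beta_2\mathrm P$-complete to decide whether a GHH can be rewritten with maxima of $r+1$ affine functions, globally or near a point. When $r$ belongs to the input, the global problem is coNP-complete.
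- **Global optimality.** A GHH program on a full-dimensional polytope can be solved exactly in time $2^{O(\log^2N\,\log^2(2T))}L^{O(1)}$. Here $T$ is the least number of convex subregions in a common piecewise representation of its objective and constraints. That representation is not given, and $T$ may be exponential in $N$. A bound polynomial in $L$ and $T$ would imply $\mathrm P=\beta_2\mathrm P$.

Section 2 introduces the representations and reviews earlier work. Sections 3, 4 and 5 prove the three results in turn. Section 6 contains an example, and Sect. 7 concludes.

## 2 Representations and Their Jumps

We consider the problem

$$\min f_0(x)\quad\text{s.t.}\quad f_j(x)\le0,\quad 1\le j\le J,\qquad x\in\Omega,\tag{1}$$

where the $f_j$ are CPWL and $\Omega\subseteq\mathbb R^n$ is a polyhedron given by inequalities. Polyhedra are always convex. All algorithms are deterministic, and completeness refers to polynomial-time many-one reductions. We use the standard bounds on the complexity of LP and on the length of LP solutions [10].

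### 2.1 Piecewise and Compact Representation

A *piecewise representation* of (1) is a family of polyhedra with disjoint interiors and union $\Omega$, on each of which $f_0,\dots,f_J$ are all affine. The triangulation of a vertex representation is an example. We write $T$ for the least size of such a family. No bound is placed on the number of facets or vertices of its members.

A *GHH* is an expression

$$f(x)=\sum_{m=1}^M\beta_m\max_{i\in I_m}l_i^m(x),\qquad l_i^m(x)=a_{mi}^Tx+b_{mi}.\tag{2}$$

Repeated functions within a maximum are removed. The hyperplanes of the form $\{l_i^m=l_j^m\}$ are the *candidate ridges*, and there are at most $N^2$ of them. In [1, 6] each maximum has at most $n+1$ arguments. Our algorithms do not need this restriction, and our hard instances satisfy it after unused variables are added.

### 2.2 Polyhedral Sums

Let $A\subseteq\mathbb R^n$ be a flat, that is, a nonempty affine subspace. An *open polyhedron* in $A$ is an intersection of finitely many open half-spaces of $A$. A *polyhedral sum* on $A$ with $s$ terms is an expression

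$$F=\sum_{i=1}^sc_i\,\mathbf 1_{P_i}.$$

The $c_i$ belong to a finite-dimensional vector space. Each $P_i$ is an open polyhedron, given by a set of open half-spaces called its *constraints*. A hyperplane *occurs* in a term if it bounds one of the constraints. When a sum is restricted to a flat, equal constraints are identified, and an inequality that becomes constant is either dropped or removes its term.

We call $F$ *null* on an open polyhedron $D$ if it vanishes almost everywhere on $D$, relative to $A$. Equivalently, it vanishes at each point of $D$ that lies on no occurring hyperplane. Such a point with $F(x)\ne0$ is a *witness*.

The GHH (2) gives a polyhedral sum with at most $N$ terms, whose coefficients are affine functions:

$$\Lambda_f=\sum_m\sum_{i\in I_m}\beta_m\,l_i^m\,\mathbf 1_{P_i^m},\qquad P_i^m=\{x:l_i^m(x)>l_j^m(x)\ \ \forall j\ne i\}.\tag{3}$$

Off the candidate ridges, $\Lambda_f(x)$ is the affine function that agrees with $f$ near $x$. Replacing the coefficient $l_i^m$ by $a_{mi}$ gives a polyhedral sum for $\nabla f$.

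Suppose that $F$ is locally constant off a finite set $\mathcal H$ of hyperplanes of $A$. Let $H$ be a hyperplane of $A$ with open sides $H^+$ and $H^-$, and let $v$ point from $H$ into $H^+$. The *jump* of $F$ across $H$ is

$$\Delta_HF(y)=F(y+\varepsilon v)-F(y-\varepsilon v),\qquad \varepsilon>0\text{ small}.$$

It is defined at the points $y\in H$ that lie on no other member of $\mathcal H$. The operation is linear. If two such functions agree almost everywhere on $D$, their jumps agree almost everywhere on $D\cap H$.

**Lemma 2.1**

(i) *If $H$ occurs in $s'$ terms of a polyhedral sum $F$, then $\Delta_HF$ is a polyhedral sum on $H$ with at most $s'$ terms. Its hyperplanes are intersections of $H$ with other hyperplanes of $F$.*

(ii) *Let $F$ be locally constant on $D$ off $\mathcal H$, and let $x_0,x\in D$ lie off $\mathcal H$. Orient each $H\in\mathcal H$ so that $x_0\in H^-$. For $x\in H^+$, let $\pi_H(x)$ be the point where the segment $[x_0,x]$ meets $H$. If these points are distinct, then*

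$$F(x)=F(x_0)+\sum_{H\in\mathcal H:\ x\in H^+}\Delta_HF\big(\pi_H(x)\big).\tag{4}$$

(iii) *With $x_0$ as in* (ii), *$F$ is null on $D$ if and only if $F(x_0)=0$ and $\Delta_HF$ is null on $D\cap H$ for every $H\in\mathcal H$.*

*Proof* For (i), a term has no jump if neither side of $H$ is among its constraints, or if both are. If only $H^\pm$ is, its jump is $\pm c_i$ times the indicator function of its other constraints, restricted to $H$.

Formula (4) adds up the changes of $F$ along the segment. Its hypothesis on the crossing points holds unless $x$ lies in the affine hull of $x_0$ and an intersection of two distinct members of $\mathcal H$. So it holds for almost all $x$, which gives sufficiency in (iii). Necessity is clear. □

### 2.3 Comparison with Earlier Work

Stargalla, Hertrich and Reichman [11, Corollary 5.4] prove that equivalence is polynomial for ReLU networks with one hidden layer, which are the HH models, and coNP-complete for two or more hidden layers. The GHH lies between these cases. Enumerating cells decides its equivalence in polynomial time when $n$ or $M$ is fixed; see [12] for networks and [13] for Minkowski sums. We know of no earlier subexponential bound in general.

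Local optimality testing for CPWL formulas is coNP-hard [14]. Koutschan, Ponomarchuk and Schicho [15] characterize the least number of arguments of the maxima by iterated jumps, and compute it by recursing through all of them. We take the jump operator and this characterization from their paper. The HH case goes back to the consistent variation property of Chua and Deng [16].

Some natural problems, such as computing the VC dimension, are complete for subclasses of $\beta_2\mathrm P$ [17]. The complete problems for $\beta_2\mathrm P$ itself that we know of have a logarithmic bound written into their statement. The equivalence problem has none.

Several proof ideas are borrowed. Branching on a frequently occurring constraint follows the dualization algorithm of Fredman and Khachiyan [18]. The hardness proof combines the simulation of Horn clauses by linear inequalities [19] with the usual encoding of a block of bits as one choice among polynomially many [20]. Section 5 uses Angluin's scheme of guesses and counterexamples [21], with a recursion on a size budget in the manner of Ehrenfeucht and Haussler [22].

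## 3 Equivalence Test

Applied recursively, Lemma 2.1(iii) tests whether a sum is null, but it may visit every face of every term. A jump across $H$ is useful only if $H$ occurs in few terms. If $H$ occurs in many terms, we split the domain along $H$ instead, because many terms then vanish on at least one side.

---

**Algorithm 1:** $\mathrm{Null}(A,D,F)$

1. Delete the terms with $P_i\cap D=\emptyset$ and the constraints that contain $D$. Let $s$ be the number of remaining terms. If $s=0$, return *true*.
2. If some hyperplane $H$ occurs in more than $s/2$ terms, take the first such $H$. Return the conjunction of $\mathrm{Null}(A,D\cap H^+,F)$ and $\mathrm{Null}(A,D\cap H^-,F)$.
3. Otherwise compute $x_0\in D$ off the occurring hyperplanes. If $F(x_0)\ne0$, return *false*.
4. Return the conjunction of $\mathrm{Null}(H,D\cap H,\Delta_HF)$ over all occurring hyperplanes $H$.

---

**Theorem 3.1** *Let $F$ be a rational polyhedral sum with $s\ge1$ terms and at most $\nu\ge2$ hyperplanes, and let $D$ be a rational open polyhedron. Algorithm 1 decides whether $F$ is null on $D$ in time $\nu^{\log_2s}$ times a polynomial in the input length.*

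*If $F$ is not null, a witness is found within the same bound, and it can be chosen off any further hyperplanes listed in the input. In that case there is also a certificate of $O(\log\nu\,\log(2s))$ bits that can be checked in polynomial time.*

*Proof* Step 1 does not change $F$ on $D$. Step 2 discards a set of measure zero, and Steps 3 and 4 apply Lemma 2.1(iii). After its own Step 1, each recursive call has fewer occurring hyperplanes than its parent. Thus the algorithm is correct and its recursion depth is at most $\nu$.

Every flat and domain is described by equations and inequalities from the input, and every coefficient is some $\pm c_i$. A point of an open polyhedron off given hyperplanes is found by LP, choosing a feasible side of each hyperplane in turn. Hence each call takes polynomial time, apart from its recursive calls.

Consider the tree of the calls that do not stop in Step 1, and put $\theta=\log_2\nu\ge1$. We claim that a call with $s$ terms and $u$ hyperplanes after Step 1 has at most

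$$s^\theta(1+1/\nu)^u\tag{5}$$

leaves in its subtree. We use induction on $u$. The claim is clear for a leaf.

In Step 4 there are at most $\nu$ children. By Lemma 2.1(i) each has at most $s/2$ terms, and $\nu(s/2)^\theta=s^\theta$.

In Step 2, let $H^+$ be a constraint of $\alpha s$ terms and $H^-$ of $\gamma s$ terms, so that $\alpha+\gamma>1/2$. The children have at most $(1-\gamma)s$ and $(1-\alpha)s$ terms. To bound $(1-\alpha)^\theta+(1-\gamma)^\theta$, decrease $\alpha,\gamma\ge0$ until $\alpha+\gamma=1/2$. The function $(1-\alpha)^\theta+(1/2+\alpha)^\theta$ is convex on $[0,1/2]$ and equals $1+1/\nu$ at both ends. This proves (5).

The tree therefore has at most $3s^\theta=3\nu^{\log_2s}$ leaves, and the time bound follows.

To obtain a witness, go back up from a call that fails in Step 3. A witness $y$ for $\Delta_HF$ can be moved within $H$ off the other hyperplanes of $F$. Then one of $y\pm\varepsilon v$ is a witness for $F$. At each stage we use LP to replace the point by one of polynomial length in the same cell, off any prescribed hyperplanes.

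The certificate is the path to a call that fails in Step 3. In Step 2, call the child with more terms *principal*, with ties broken in a fixed way. The other child has at most $3s/4$ terms, since $\max\{\alpha,\gamma\}>1/4$. So does every child in Step 4. The path thus makes at most $\log_{4/3}s$ moves to children that are not principal. Record the length of the path, and the depth and child index of each such move. This takes $O(\log\nu\,\log(2s))$ bits, and the path can then be retraced in polynomial time. □

**Theorem 3.2** *Whether two GHH models $f$ and $g$ agree on a polyhedron $\Omega$ can be decided in time $N^{2\log_2N}L^{O(1)}$. The problem belongs to $\mathrm{co}\beta_2\mathrm P$.*

*Proof* The case $\Omega=\emptyset$ is trivial. After parametrizing its affine hull, we may assume that $\Omega$ has nonempty interior. By continuity, $f=g$ on $\Omega$ if and only if $\Lambda_{f-g}$ is null on the interior. Apply Theorem 3.1 with $s\le N$ and $\nu=N^2$. □

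The next theorem shows that $\mathrm{co}\beta_2\mathrm P$ is exactly the right class.

**Theorem 3.3** *Deciding whether a GHH vanishes identically on $\mathbb R^n$ is $\mathrm{co}\beta_2\mathrm P$-complete. Hardness holds even if $\beta_m=\pm1$ and all $l_i^m$ are linear with coefficients in $\{-1,0,1,2\}$.*

*Proof* Only hardness remains. Take an instance of length $L$ of a problem in $\beta_2\mathrm P$. In polynomial time we obtain a circuit of two-input gates, with $k^2$ inputs for some $k=O(\log L)$, that is satisfiable exactly for yes-instances. Divide its inputs into $k$ blocks of $k$ bits.

Introduce an *atom* $(t,\sigma)$ for each block $t$ and each $\sigma\in\{0,1\}^k$. Introduce also two atoms $z^0,z^1$ for each input or gate $z$. We form *rules* $a\wedge a'\to c$, where $a=a'$ is allowed:

- $(t,\sigma)\wedge(t,\sigma)\to z^\delta$, if $z$ is an input in block $t$ to which $\sigma$ gives the value $\delta$;
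- $z_1^{\delta_1}\wedge z_2^{\delta_2}\to z^\delta$, if gate $z$ reads $z_1,z_2$ and maps $(\delta_1,\delta_2)$ to $\delta$.

Number the atoms $1,\dots,n$ so that $a,a'<c$ in every rule. Let $\rho$ be the atom stating that the output is $0$.

Choose one atom $(t,\sigma_t)$ in each block. The least set that contains these atoms and is closed under the rules is their *closure*. It consists of the chosen atoms and the atoms giving the actual values of all inputs and gates. So the circuit accepts $(\sigma_1,\dots,\sigma_k)$ if and only if the closure omits $\rho$.

For $x\in\mathbb R^n$ define

$$w(x)=\max\big(\{x_\rho\}\cup\{x_a+x_{a'}-x_c:\ a\wedge a'\to c\text{ is a rule}\}\big),\qquad g_t(x)=\max_\sigma x_{(t,\sigma)},$$

$$f(x)=\max\Big\{0,\ \min_{1\le t\le k}g_t(x)-w(x)\Big\}.\tag{6}$$

Suppose $f(x)>0$, and let $Z=\{a:x_a>w(x)\}$. Then $Z$ contains an atom $(t,\sigma_t)$ for each $t$, and $\rho\notin Z$. The set $Z$ is closed under the rules, because $a,a'\in Z$ gives

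$$x_c\ge x_a+x_{a'}-w(x)>w(x).$$

Hence the circuit is satisfiable.

Conversely, let $Z$ be the closure of an accepted choice. Put $x_a=2^a$ for $a\in Z$ and $x_a=2^a-2^n$ otherwise. Then $x_\rho\le0$. In each rule we have $2^a+2^{a'}\le2^c$, and $c\notin Z$ implies $a\notin Z$ or $a'\notin Z$. Therefore $x_a+x_{a'}-x_c\le0$. Thus $w(x)\le0<g_t(x)$ for all $t$, and $f(x)>0$.

It remains to write $f$ as a GHH. We have $f=\min_tu_t-w$ with $u_t=\max\{w,g_t\}$. The inclusion–exclusion identity $\min_tu_t=\sum_{S\ne\emptyset}(-1)^{|S|+1}\max_{t\in S}u_t$ gives

$$f=\sum_{S\subseteq\{1,\dots,k\}}(-1)^{|S|+1}\max\big(\{w\}\cup\{g_t:t\in S\}\big).\tag{7}$$

There are $2^k=L^{O(1)}$ terms. Each is a maximum of polynomially many linear functions of the stated form. □

A maximum of linear functions is the support function of the convex hull of their coefficient vectors, and support functions add under Minkowski addition. Separating the odd and even sets $S$ in (7) gives the following.

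**Corollary 3.1** *For polytopes given as convex hulls of rational points, deciding whether $P_1+\dots+P_a=Q_1+\dots+Q_b$ is $\mathrm{co}\beta_2\mathrm P$-complete.*

Equivalence is therefore polynomial if and only if $\mathrm P=\beta_2\mathrm P$. By padding, that would decide satisfiability of circuits with $u$ inputs in time $2^{O(\sqrt u)}$ times a polynomial in their size. On the other hand, equivalence is not coNP-hard unless every problem in NP can be solved in time $L^{O(\log L)}$.

## 4 Decomposability and Order

The *order* of a CPWL function on $\mathbb R^n$ is the least $r\ge0$ such that the function is a linear combination of maxima of $r+1$ affine functions. Order $0$ means affine, order at most $1$ means HH, and the order never exceeds $n$ [6].

The *order at $\hat x$* is the least order of a function that agrees with $f$ near $\hat x$. Let $\mathcal A_m(\hat x)$ be the set of indices attaining the $m$th maximum at $\hat x$. The directional derivative

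$$f'(\hat x;d)=\sum_m\beta_m\max_{i\in\mathcal A_m(\hat x)}a_{mi}^Td$$

is again a GHH. Taking this derivative does not increase the order, and $f(x)=f(\hat x)+f'(\hat x;x-\hat x)$ near $\hat x$. So the order at $\hat x$ equals the order of $f'(\hat x;\cdot)$. Order $0$ at $\hat x$ is differentiability. Following the reading of [7] in [1], we call $f$ *decomposable* at $\hat x$ if its order there is at most $1$.

A *flag* of length $r$ is a chain $\mathbb R^n=H_0\supset H_1\supset\dots\supset H_r$, where each $H_i$ is an oriented hyperplane of $H_{i-1}$. It is *critical* for $f$ if $\Delta_{H_r}\cdots\Delta_{H_1}\nabla f$ is not null. By [15, Theorem III.5], a CPWL function on $\mathbb R^n$ has order at most $r$ if and only if it has no critical flag of length $r+1$.

**Theorem 4.1** *Whether a GHH has order at most $r$, globally or at a given point, can be decided in time $N^{2r+2+2\log_2N}L^{O(1)}$. For each fixed $r\ge0$, both problems are $\mathrm{co}\beta_2\mathrm P$-complete.*

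*Proof* By Lemma 2.1(i), each flat in a critical flag is the intersection of the previous flat with a candidate ridge. Up to orientation, this leaves at most $N^{2r+2}$ flags of length $r+1$. Each iterated jump has at most $N$ terms and $N^2$ hyperplanes, so Theorem 3.1 gives the time bound. For fixed $r$, naming a flag adds $O(\log N)$ bits to the certificate. The local problem is the global problem for $f'(\hat x;\cdot)$.

For hardness, add variables $y_1,\dots,y_{r+1}$ to (6) and set

$$\tilde f(x,y)=\max\big\{0,\ \min\{g_1(x),\dots,g_k(x),y_1,\dots,y_{r+1}\}-w(x)\big\}.$$

As in (7), this is a GHH with $2^{k+r+1}$ terms. If the circuit is unsatisfiable, then $\tilde f\equiv0$.

Otherwise fix $\hat x$ with $f(\hat x)>0$, and put $y_j=w(\hat x)+u_j$. For small $u$, we have $\tilde f(\hat x,y)=\max\{0,\min_ju_j\}$. The gradient of the latter function jumps across $u_1=0$ by the first unit vector on the set $\{u_2,\dots,u_{r+1}>0\}$, and by zero elsewhere. Further jumps across $u_2=0,\dots,u_{r+1}=0$ leave that unit vector. So this function has order $r+1$ at the origin. Restriction to a flat does not increase the order, and hence $\tilde f$ has order greater than $r$.

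Finally, $\tilde f$ is positively homogeneous, so its order equals its order at the origin. □

When the order is at most $1$, an HH is easy to extract. Let $H=\{h=0\}$ be a candidate ridge with $H^+=\{h>0\}$. By (4), the jump $\Delta_H\nabla f$ is constant. By continuity of $f$, it equals $\gamma_H\nabla h$ for a scalar $\gamma_H$. The function $f-\sum_H\gamma_H\max\{0,h\}$ has no gradient jumps and is therefore affine.

The restriction to fixed $r$ in the completeness statement matters.

**Theorem 4.2** *Given a GHH and an integer $r$, deciding whether the order is at most $r$ is coNP-complete.*

*Proof* A critical flag of length $r+1$ together with a witness certifies a negative answer.

For hardness we use the following theorem of Khachiyan et al. [23]. Given a rational polyhedron $P$ by inequalities and a set $W$ of its vertices, it is NP-complete to decide whether $P$ has a vertex outside $W$. Discard the trivial cases, pass to the affine hull, and move an interior point to the origin. Then $P=\{x\in\mathbb R^n:a_j^Tx\le1\ \forall j\}$ with $n\ge1$ and distinct nonzero $a_j$. Put $\varphi(x)=\max\{1,\max_ja_j^Tx\}$.

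We claim that $\varphi$ has a critical flag of length $n$ ending in $\{z\}$ if and only if $z$ is a vertex of $P$.

Suppose that $z$ is not a vertex. If $z\in P$, choose $d\ne0$ orthogonal to all $a_j$ with $a_j^Tz=1$. If $z\notin P$, choose $d=z$. In both cases, every candidate ridge between functions active at $z$ contains the line $z+\mathbb Rd$. Only these functions matter near $z$. By Lemma 2.1(i), no critical flag ends in $\{z\}$.

Suppose that $z$ is a vertex. Take a maximal chain of faces $P\supset P_1\supset\dots\supset P_n=\{z\}$, and let $H_i$ be the affine hull of $P_i$. Say $H_1=\{a_1^Tx=1\}$. The ridges $\{a_i^Tx=a_j^Tx\}$ contain the origin and so differ from $H_1$. Hence $\Delta_{H_1}\nabla\varphi=\pm a_1\mathbf 1_{P_1}$ almost everywhere. Since $\Delta_{H_{i+1}}\mathbf 1_{P_i}=\pm\mathbf 1_{P_{i+1}}$ almost everywhere, the flag is critical. This proves the claim.

For $v\in W$, let $\varphi_v$ be the maximum of $1$ and those $a_j^Tx$ with $a_j^Tv=1$. It agrees with $\varphi$ near $v$, and its polyhedron has $v$ as its only vertex. Apply the claim to $\varphi$ and to each $\varphi_v$. The critical flags of length $n$ of $\varphi-\sum_{v\in W}\varphi_v$ then end exactly in the vertices of $P$ outside $W$. So this GHH has order at most $n-1$ if and only if $W$ contains all vertices. □

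## 5 Global Optimality

We now solve (1) at a cost governed by its smallest piecewise representation. The indicator functions of the true linear regions are polyhedral sums with at most $T$ terms. These terms are unknown, and their facets need not lie on candidate ridges. We build other, somewhat larger sums for the same indicator functions by trial and error, and use Algorithm 1 to find the errors.

Fix a set $\mathcal H$ of at most $\nu\ge2$ rational hyperplanes of $\mathbb R^n$. For a flat $A$, let $\mathcal H_A$ consist of the intersections of $A$ with members of $\mathcal H$ that are hyperplanes of $A$. Let $D$ be an open polyhedron in $A$. Let $G$ be a vector-valued function on $D$ that is locally constant off $\mathcal H_A$ and that we can evaluate.

A *guess* is a polyhedral sum $\hat G$ on $A$, together with a finite set $\mathcal E\supseteq\mathcal H_A$ of hyperplanes that includes those occurring in $\hat G$. A *counterexample* is a point $x\in D$ off $\mathcal E$ with $\hat G(x)\ne G(x)$. We construct a procedure $R(A,D,G,b)$, with *budget* $b>0$, that maintains a guess. After each counterexample it either revises the guess or gives up.

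**Lemma 5.1** *Let $d\ge0$ be the least integer with $(2/3)^db<1$, and put $B=\nu(9\nu^2)^d$. There is a procedure $R(A,D,G,b)$ with the following properties.*

(i) *Every guess has at most $B$ terms and satisfies $|\mathcal E|\le B$.*

(ii) *It gives up no later than at its $B$th counterexample.*

(iii) *If $G$ agrees almost everywhere on $D$ with some polyhedral sum of at most $b$ terms, it never gives up.*

*Proof* We use induction on $d$. If $b<1$, the procedure guesses $0$ with $\mathcal E=\mathcal H_A$ and gives up at the first counterexample. All three properties hold. Now let $b\ge1$ and $b'=2b/3$, and let $B'=B/(9\nu^2)$ be the bound for budget $b'$.

*Two subroutines.* Let $D'\subseteq D$ be a nonempty open polyhedron. The *direct* subroutine on $D'$ is $R(A,D',G,b')$.

The *radial* subroutine on $D'$ fixes $x_0\in D'$ off $\mathcal H_A$. For each $H\in\mathcal H_A$ that meets $D'$, oriented so that $x_0\in H^-$, it runs $R(H,D'\cap H,\Delta_HG,b')$. Let $(\hat G_H,\mathcal E_H)$ be the current guess of that copy. In imitation of (4), the subroutine guesses

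$$\hat G(x)=G(x_0)+\sum_{H:\ x\in H^+}\hat G_H\big(\pi_H(x)\big).\tag{8}$$

This is a polyhedral sum. Indeed, if $H^+=\{h>0\}$, then

$$\pi_H(x)=\frac{h(x)x_0-h(x_0)x}{h(x)-h(x_0)}.$$

So for $x\in H^+$, an affine constraint $g(\pi_H(x))>0$ is equivalent to the affine inequality

$$g(x_0)h(x)-h(x_0)g(x)>0.\tag{9}$$

Let $\mathcal E$ consist of $\mathcal H_A$ and the affine hulls of $K\cup\{x_0\}$, for all $H$ and all $K\in\mathcal E_H$. It contains every hyperplane occurring in (8).

Let $x\in D'$ be a counterexample. Each crossing point $\pi_H(x)$ lies in $D'\cap H$ and off $\mathcal E_H\supseteq\mathcal H_H$. In particular the crossing points are distinct, and (4) holds for $G$. Comparing (4) with (8), some $\pi_H(x)$ is a counterexample for $\hat G_H$. We pass it to that copy. The radial subroutine gives up as soon as one of its copies does.

*The procedure.* It keeps a list $E_1,\dots,E_q$ of open half-spaces, initially both sides of every member of $\mathcal H_A$. With a bar denoting closure, put

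$$Q_t=E_t\setminus(\bar E_1\cup\dots\cup\bar E_{t-1})\quad(t\le q),\qquad Q_{q+1}=A\setminus(\bar E_1\cup\dots\cup\bar E_q).$$

These open polyhedra are disjoint and cover $A$ off $\mathcal H_A$. Run the direct subroutine on each nonempty $D\cap Q_t$ with $t\le q$. Run the radial subroutine on $D\cap Q_{q+1}$ if it is nonempty. If their guesses are $\hat G_t$, the procedure guesses $\sum_t\mathbf 1_{Q_t}\hat G_t$, and its set $\mathcal E$ is the union of $\mathcal H_A$ and theirs.

A counterexample is passed to the subroutine whose region contains it. If the direct subroutine for $E_t$ gives up, then $E_t$ is deleted from the list and all subroutines are restarted on the new regions. If the radial subroutine gives up, so does the procedure.

*Properties* (i) *and* (ii). At most $3\nu$ copies with budget $b'$ run at any time. So the number of terms and $|\mathcal E|$ are at most $3\nu B'+\nu\le B$. Within $3\nu B'$ counterexamples of a start or restart, some copy gives up. There are at most $2\nu$ restarts, and $(2\nu+1)3\nu B'\le B$.

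*Property* (iii). Let $F$ be a sum of at most $b$ terms that agrees with $G$ almost everywhere on $D$. Call a half-space of the initial list *good* if the opposite half-space is a constraint of more than $b/3$ terms of $F$. Those terms vanish on the good half-space, leaving at most $b'$ terms there. By induction, the direct subroutine of a good half-space never gives up, so good half-spaces are never deleted.

Now suppose that $H\in\mathcal H_A$ meets $Q_{q+1}$. Then neither side of $H$ is in the list, so neither side is good. Thus $H$ occurs in at most $b'$ terms of $F$. By Lemma 2.1(i) and induction, the copy for $\Delta_HG$ never gives up. Hence neither does the radial subroutine. □

Suppose that the procedure starts with $A=\mathbb R^n$ and a rational $D$, and that $G$ can be evaluated in polynomial time. Its total work is then polynomial in $B$, the input length and the lengths of the counterexamples. Indeed, every flat and region is described by $\mathcal H$ and $D$, so each $x_0$ is found by an LP in the original data. A value of an iterated jump is a signed sum of the values of $G$ on at most $2^d$ cells, and a point of each cell is found by LP. Finally, (9) and $\pi_H$ are linear maps in homogeneous coordinates, and at most $d$ of them are composed. All numbers therefore have polynomial length.

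**Theorem 5.1** *Let $\Omega$ be a polytope with nonempty interior, and let $f_0,\dots,f_J$ be GHH models with $N$ affine functions in total. Without being given $T$ or any piecewise representation, one can find an exact global optimum of* (1), *or establish infeasibility, in time*

$$2^{O(\log^2N\,\log^2(2T))}L^{O(1)}.$$

*Proof* Let $D$ be the interior of $\Omega$, let $\mathcal H$ be the set of all candidate ridges, and put $\nu=N^2$. By (3), $\Lambda=(\Lambda_{f_0},\dots,\Lambda_{f_J})$ is a polyhedral sum with at most $N$ terms. Its values on $D$ off $\mathcal H$ are tuples $p=(p_0,\dots,p_J)$ of affine functions, which we call *labels*. There are at most $T$ labels.

Give each label $p$ a formal basis vector $e_p$, and define $G(x)=e_{\Lambda(x)}$. We can evaluate $G$ in polynomial time, storing vectors as lists of labels with coefficients. A smallest piecewise representation shows that $G$ agrees almost everywhere on $D$ with a polyhedral sum of at most $T$ terms.

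*Finding the regions.* Run $R(\mathbb R^n,D,G,b)$ for $b=1,2,4,\dots$, doubling $b$ whenever the procedure gives up. Write the current guess as $\hat G=\sum_p\hat G_pe_p$, where $p$ ranges over the labels met so far. Use Algorithm 1 to test whether

$$1-\sum_p\hat G_p\qquad\text{and}\qquad \hat G_p\cdot(\Lambda-p)\quad\text{for each such }p\tag{10}$$

are null on $D$. After multiplying out, each is a polyhedral sum with at most $B(N+1)$ terms, and its hyperplanes belong to $\mathcal E$.

At a point $x\in D$ off $\mathcal E$, the second group in (10) vanishes exactly when $\hat G_p(x)=0$ for all $p\ne\Lambda(x)$. So all the functions in (10) vanish at $x$ if and only if $\hat G(x)=e_{\Lambda(x)}$. If a test fails, its witness, chosen off $\mathcal E$, is therefore a counterexample, and we pass it to $R$. If all tests succeed, then every label has been met, and $\hat G_p$ is almost everywhere on $D$ the indicator function of $\{\Lambda=p\}$.

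By Lemma 5.1, each budget produces at most $B$ guesses. Once $b\ge T$ the procedure cannot give up, so one of its guesses passes all tests. We thus finish with $b<2T$, and $\log B=O(\log N\,\log(2T))$. By Theorem 3.1, each test takes time $2^{O(\log^2B)}L^{O(1)}$. The total is within the stated bound.

*Optimizing.* Let $C$ range over the open cells into which $\mathcal H$ cuts $D$. Their closures cover $\Omega$. For a cell $C$ with label $p$ and a rational $t$, put

$$\mu_C(t)=\min_{x\in\bar C}\max\{p_0(x)-t,\ p_1(x),\dots,p_J(x)\}.$$

Problem (1) has a feasible point of value at most $t$ if and only if $\mu_C(t)\le0$ for some $C$. Each $\mu_C(t)$ is the value of an LP whose size is polynomial in $L$ and the length of $t$. We can therefore compute $\varepsilon>0$ of polynomial length such that $\mu_C(t)<\varepsilon$ implies $\mu_C(t)\le0$, for all $C$.

Since $C$ is dense in $\bar C$, such a feasible point exists if and only if, for some label $p$, the sum $\hat G_p$ is not null on

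$$D\cap\{x:p_0(x)-t<\varepsilon,\ p_1(x)<\varepsilon,\dots,p_J(x)<\varepsilon\}.$$

Algorithm 1 decides this. A witness off $\mathcal E$ identifies a cell with $\mu_C(t)\le0$.

The optimal value, if there is one, is the value of an LP on some $\bar C$, so it is a rational number of polynomial length. One query with a sufficiently large $t$ decides feasibility. Bisection and rational rounding then give the optimal value after polynomially many queries. A last query at that value identifies a cell, and the LP on its closure gives an optimal point. □

The theorem also gives a local optimality test. The test in [1] examines up to $\prod_m|\mathcal A_m(\hat x)|$ combinations of active functions. The cost of the following one is governed by the number of subregions that meet at $\hat x$.

**Corollary 5.1** *In the setting of Theorem 5.1, let $\hat x$ be a feasible rational point included in the input. Suppose that some piecewise representation has at most $\hat T$ members containing $\hat x$. Then local optimality of $\hat x$ can be decided in time $2^{O(\log^2N\,\log^2(2\hat T))}L^{O(1)}$.*

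*Proof* Let $K$ be the tangent cone of $\Omega$ at $\hat x$. Minimize $f_0'(\hat x;d)$ over $d\in K\cap[-1,1]^n$, subject to $f_j'(\hat x;d)\le0$ for the constraints active at $\hat x$. Since all the functions are CPWL, $\hat x$ is locally optimal if and only if this minimum is $0$. The tangent cones of the subregions containing $\hat x$, intersected with the cube, form a piecewise representation of this problem. Apply Theorem 5.1. □

Two natural improvements of Theorem 5.1 are unlikely to hold.

**Proposition 5.1**

(i) *If the problem of Theorem 5.1 can be solved in time polynomial in $L$ and $T$, then $\mathrm P=\beta_2\mathrm P$.*

(ii) *If the bound of Theorem 5.1 extends to objectives $-\max\{0,g\}$ with $g$ an HH, then every problem in NP can be solved in quasi-polynomial time.*

*Both statements hold already for $J=0$ and $\Omega$ a cube.*

*Proof* For (i), minimize $-f$ over $[-1,1]^n$, with $f$ from (7). Stop the algorithm after the time allowed for $T=1$. It returns the value $0$ within that time if and only if $f\equiv0$. Now apply Theorem 3.3.

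For (ii), take a graph with edge set $E$ and an integer $\kappa$, and put $g(x)=\sum_{ij\in E}|x_i-x_j|-\kappa$ on $[0,1]^n$. Since $g$ is convex, $\max\{0,g\}$ vanishes on the cube if and only if no cut has more than $\kappa$ edges. In that case $T=1$. Stopping the algorithm as in (i) decides the maximum cut problem. □

## 6 An Example

**Example 6.1** The standard non-decomposable function of [1, 7] is

$$f(x)=\max\{0,x_1,x_2\}-\max\{x_1,x_2\}=\max\{0,\min\{-x_1,-x_2\}\}.$$

It has the shape of (6), with $k=2$ and $w=0$. The jump of its gradient across $x_1=0$ is $(1,0)\mathbf 1_{\{x_2<0\}}$. This is not constant, so $f$ has order $2$.

Now put $g=f+\max\{0,-x_1,-x_2\}$. All its affine functions are active at the origin, giving $3\cdot2\cdot3=18$ combinations. Lemma 2.1(i) gives the following jumps of $\nabla g$.

| Side $H^+$ | Jump as a polyhedral sum | Value almost everywhere |
|---|---|---|
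| $x_1>0$ | $(1,0)(\mathbf 1_{\{x_2<0\}}+\mathbf 1_{\{x_2>0\}})$ | $(1,0)$ |
| $x_2>0$ | $(0,1)(\mathbf 1_{\{x_1<0\}}+\mathbf 1_{\{x_1>0\}})$ | $(0,1)$ |
| $x_1>x_2$ | $(1,-1)(\mathbf 1_{\{x_1>0\}}-1+\mathbf 1_{\{x_1<0\}})$ | $(0,0)$ |

All three are constant, and the diagonal is not a ridge of $g$ at all. The extraction described after Theorem 4.1 gives

$$g(x)=\max\{0,x_1\}+\max\{0,x_2\}-x_1-x_2.$$

Thus $g$ is separable and convex, although its formula shows neither property, and the origin is a global minimum.

## 7 Conclusions

Cancellation in a GHH can be detected in quasi-polynomial time, and equivalence and decomposability are both $\mathrm{co}\beta_2\mathrm P$-complete. For global optimization on a full-dimensional polytope, a GHH formulation costs at most quasi-polynomially more than its own size and that of the best piecewise or vertex formulation of the same functions. One further nested maximum destroys this property, unless NP has quasi-polynomial algorithms.

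These are worst-case complexity results, and the algorithms have not been implemented. Two questions remain open. The hardness proof does not keep the functions within each maximum affinely independent, and equivalence might be easier under that restriction. Also, Theorem 5.1 describes the linear regions by signed sums of polyhedra. We do not know whether an actual convex partition of quasi-polynomial size can be found in comparable time.

## References

1. Huang, X., Xu, J., Wang, S.: Exact penalty and optimality condition for nonseparable continuous piecewise linear programming. J. Optim. Theory Appl. (2012). doi:10.1007/s10957-012-0032-7
2. Fourer, R.: A simplex algorithm for piecewise-linear programming I: Derivation and proof. Math. Program. **33**, 204–233 (1985)
3. Vielma, J.P., Ahmed, S., Nemhauser, G.: Mixed-integer models for nonseparable piecewise-linear optimization: unifying framework and extensions. Oper. Res. **58**, 303–315 (2010)
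4. Chua, L.O., Kang, S.M.: Section-wise piecewise-linear functions: canonical representation, properties, and applications. Proc. IEEE **65**, 915–929 (1977)
5. Breiman, L.: Hinging hyperplanes for regression, classification, and function approximation. IEEE Trans. Inf. Theory **39**, 999–1013 (1993)
6. Wang, S., Sun, X.: Generalization of hinging hyperplanes. IEEE Trans. Inf. Theory **51**, 4425–4431 (2005)
7. Conn, A.R., Mongeau, M.: Discontinuous piecewise linear optimization. Math. Program. **80**, 315–380 (1998)
8. Kintala, C.M.R., Fischer, P.C.: Refining nondeterminism in relativized polynomial-time bounded computations. SIAM J. Comput. **9**, 46–53 (1980)
9. Díaz, J., Torán, J.: Classes of bounded nondeterminism. Math. Syst. Theory **23**, 21–32 (1990)
10. Schrijver, A.: Theory of Linear and Integer Programming. Wiley, Chichester (1986)
11. Stargalla, M., Hertrich, C., Reichman, D.: The computational complexity of counting linear regions in ReLU neural networks. arXiv:2505.16716 (2025)
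12. Froese, V., Grillo, M., Hertrich, C., Stargalla, M.: Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849 (2025, revised 2026)
13. Gritzmann, P., Sturmfels, B.: Minkowski addition of polytopes: computational complexity and applications to Gröbner bases. SIAM J. Discrete Math. **6**, 246–269 (1993)
14. Tian, L., So, A.M.-C.: Testing approximate stationarity concepts for piecewise affine functions. In: Proceedings of the ACM-SIAM Symposium on Discrete Algorithms (2025)
15. Koutschan, C., Ponomarchuk, A., Schicho, J.: Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421 (2024, revised version)
16. Chua, L.O., Deng, A.-C.: Canonical piecewise-linear representation. IEEE Trans. Circuits Syst. **35**, 101–111 (1988)
17. Papadimitriou, C.H., Yannakakis, M.: On limited nondeterminism and the complexity of the V-C dimension. J. Comput. Syst. Sci. **53**, 161–170 (1996)
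18. Fredman, M.L., Khachiyan, L.: On the complexity of dualization of monotone disjunctive normal forms. J. Algorithms **21**, 618–628 (1996)
19. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inf. Process. Lett. **8**, 96–97 (1979)
20. Abrahamson, K.A., Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. Ann. Pure Appl. Logic **73**, 235–276 (1995)
21. Angluin, D.: Queries and concept learning. Mach. Learn. **2**, 319–342 (1988)
22. Ehrenfeucht, A., Haussler, D.: Learning decision trees from random examples. Inf. Comput. **82**, 231–246 (1989)
23. Khachiyan, L., Boros, E., Borys, K., Elbassioni, K., Gurvich, V.: Generating all vertices of a polyhedron is hard. Discrete Comput. Geom. **39**, 174–190 (2008)
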